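\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Derivation of the Analytic D-optimal Allocation for the $2^2$ Main-effects Generalized Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tong, Volkmer and Yang (2014) found the locally D-optimal allocation for the $2^2$ main-effects generalized linear model when the four reciprocal information weights are distinct and each is less than the sum of the others. Their derivation uses variable elimination and computer algebra. We prove the same formulas by hand. Grouping the design points into two pairs turns their quartic equation into an instance of $2(ab+cd)=(a+c)(b+d)+(a-c)(b-d)$, and shows that the whole allocation is a rational function of one root. With one convex function in addition, we also obtain their solution for $n$ design points and $n-1$ parameters in the case that all $n$ points are used.
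\end{abstract}

\section{Introduction}

In a generalized linear model (McCullagh and Nelder, 1989) with two factors and no interaction, the mean of the response $Y$ satisfies
$$g(E(Y))=\beta_0+\beta_1x_1+\beta_2x_2$$
for a link function $g$. The information carried by an observation depends on the unknown coefficients. Following Chernoff (1953), one fixes them at assumed values. An allocation of the experimental units to the design points is then locally D-optimal if it maximizes the determinant of the information matrix.

For two factors at two levels, Yang, Mandal and Majumdar (2012) solved the problem when only three points are used, or when two points have the same information weight. The remaining case is the main result of Tong, Volkmer and Yang (2014, Theorem~1), cited below as TVY with the numbering of the arXiv version. They solve one stationarity equation for one unknown, substitute into the other two, and solve one of these as a quadratic. They then insert the resulting radical into the last equation and report that it simplifies to a quartic. The formula for the largest root is taken from {\tt Mathematica}, and uniqueness of the optimum from an earlier result on strict log-concavity.

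For $n$ points and $n-1$ parameters, TVY (Section~4) use a symmetric form of the stationarity equations, which leaves one constant to be found numerically. The same form characterizes the optimal four-point designs in Gaffke, Idais and Schwabe (2019) and Idais (2019, Theorem~5.1). An equivalent system arises for the largest simplex with given face areas (Lagrange, 1773; see Gerber, 1975). As we recall the classical work, which we have not consulted in the original, Lagrange reduced the case of the tetrahedron to a quartic, and Borchardt treated all dimensions by an equation in square roots. We use no result from that literature.

Our aim is to prove the theorem of TVY, with its formulas unchanged, in steps that can be checked by hand. The new observation is that the symmetric equations, applied to the pairs $\{1,4\}$ and $\{2,3\}$, give the quartic directly and in a compact form. No radical has to be introduced or removed on the way, and uniqueness needs no concavity. We keep from TVY the symmetric equations, the idea for excluding the boundary, and the test points that separate the roots. All three are proved again here. Beyond calculus and elementary algebra, we quote only two classical identities for the roots of a quartic.

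Section~\ref{sec:22} proves the main theorem. Section~\ref{sec:two} extends the argument to ties and to other sets of four points. Section~\ref{sec:n} proves Theorems~2 and~3 of TVY together. The Appendix contains the proofs of the two lemmas and of the last theorem.

\section{D-optimal Allocation under the $2^2$ Main-effects Model}
\label{sec:22}

Let $X$ be the $4\times3$ matrix with rows $(1,\pm1,\pm1)$. Let $w_i>0$ be the information weight of the $i$th point, $p_i$ the proportion of units assigned to it, and $W={\rm Diag}\{p_iw_i\}$. With $v_i=1/w_i$, maximizing $|X'WX|$ is the case $n=4$ of the problem
\begin{equation}\label{problem}
\max\ f({\bf p})=\sum_{j=1}^n v_j\prod_{i\ne j}p_i
\qquad\mbox{subject to}\quad p_i\ge0,\quad \sum_{i=1}^n p_i=1 .
\end{equation}
A solution exists by compactness. The first lemma holds for every $n\ge3$. Equation~(\ref{line}) is a rescaling of equation~(17) of TVY.

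\begin{lemma}\label{lem:line}
Suppose $0\le v_1\le\cdots\le v_n<v_1+\cdots+v_{n-1}$, and let ${\bf p}$ be any solution of (\ref{problem}). Then every $p_i$ is positive. Put $y_i=p_i/p_n$, $t_i=v_i/y_i$ and $T=t_1+\cdots+t_n$. There is a $\kappa>0$ such that, for all $i$ and all $j\neq i$,
\begin{align}
T-t_i&=\kappa y_i,\label{line}\\
v_j-v_i&=(y_i-y_j)(T-t_i-t_j).\label{diff}
\end{align}
Moreover, $y_i-y_j$ has the same sign as $v_j-v_i$.
\end{lemma}

For the rest of this section, $n=4$ and $0<v_1<v_2<v_3<v_4<v_1+v_2+v_3$. Take any solution ${\bf p}$. By Lemma~\ref{lem:line}, $y_1>y_2>y_3>y_4=1$. Write $y=y_1$ and
$$\sigma=v_2+v_3,\quad \delta=v_3-v_2,\quad d=v_4-v_1,\quad K=v_4y-v_1,\quad L=v_4y+v_1 .$$

\medskip\noindent{\it The quartic.}
Consider the pair sums $r=t_1+t_4$ and $s=t_2+t_3$. We have $t_1=v_1/y$ and $t_4=v_4$. Hence (\ref{diff}) and (\ref{line}) for the pair $\{1,4\}$ give
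\begin{equation}\label{pair14}
r=\frac Ly,\qquad s=\frac{d}{y-1},\qquad \kappa=\frac{t_4-t_1}{y-1}=\frac{K}{y(y-1)} .
\end{equation}
For the pair $\{2,3\}$ they give
\begin{equation}\label{pair23}
y_2-y_3=\frac{\delta}{r},\qquad y_2+y_3=\frac{2r+s}{\kappa},\qquad t_2-t_3=-\frac{\kappa\delta}{r} .
\end{equation}
Since $\sigma=y_2t_2+y_3t_3$,
$$2\sigma=(y_2+y_3)(t_2+t_3)+(y_2-y_3)(t_2-t_3)=\frac{(2r+s)s}{\kappa}-\frac{\kappa\delta^2}{r^2} .$$
That is, $2(\kappa\sigma-rs)+(\kappa\delta/r)^2-s^2=0$. Inserting (\ref{pair14}) and multiplying by $y(y-1)^2L^2$, we get, term by term,
\begin{equation}\label{quartic}
q(y):=2(y-1)L^2(\sigma K-dL)+\delta^2yK^2-d^2yL^2=0 .
\end{equation}

This is the quartic of TVY. Indeed, regarding $K$ and $L$ as polynomials in $y$,
$$q(y)=\delta^2yK^2+L^2\left\{2v_4(\sigma-d)y^2+[d^2-2\sigma(v_1+v_4)]y+2v_1(\sigma+d)\right\},$$
so that $q(y)=c_0+c_1y+c_2y^2+c_3y^3+c_4y^4$ with
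\begin{align*}
c_0&=2v_1^3(\sigma+d),\\
c_1&=v_1^2(\delta^2+d^2+2d\sigma+4dv_4)=v_1^2\left[(\delta+d)^2+4d(v_2+v_4)\right],\\
c_2&=2v_1v_4\left[2d^2-\delta^2-\sigma(v_1+v_4)\right],\\
c_3&=v_4^2(\delta^2+d^2-2d\sigma-4dv_1)=v_4^2\left[(\delta-d)^2-4d(v_1+v_2)\right],\\
c_4&=2v_4^3(\sigma-d)>0 .
\end{align*}
These are the coefficients of their equation~(11).

The next lemma identifies the root. Its second part is the classical solution of a quartic, with the branches specified.

\begin{lemma}\label{lem:root}
Suppose $0<v_1<v_2<v_3<v_4<v_1+v_2+v_3$. Then $q$ has four distinct real roots, and exactly one of them exceeds $1$. With $a_k=c_k/c_4$ and principal values of all complex radicals, that root is
\begin{equation}\label{y1}
y_1=-\frac{a_3}{4}+\frac{\sqrt{A_1}}{2}+\frac{\sqrt{C_1}}{2},
\end{equation}
where
\begin{align*}
A_1&=-\frac{2a_2}{3}+\frac{a_3^2}{4}+\frac{G_1}{3\cdot2^{1/3}},\\
C_1&=-\frac{4a_2}{3}+\frac{a_3^2}{2}-\frac{G_1}{3\cdot2^{1/3}}+\frac{-8a_1+4a_2a_3-a_3^3}{4\sqrt{A_1}},\\
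G_1&=\Big(F_1-\sqrt{F_1^2-4E_1^3}\Big)^{1/3}+\Big(F_1+\sqrt{F_1^2-4E_1^3}\Big)^{1/3},\\
E_1&=12a_0+a_2^2-3a_1a_3,\\
F_1&=27a_1^2-72a_0a_2+2a_2^3-9a_1a_2a_3+27a_0a_3^2 .
\end{align*}
\end{lemma}

\noindent{\it The other two ratios.}
Substituting (\ref{pair14}) into (\ref{pair23}) gives
\begin{equation}\label{rational}
y_2=\frac{2(y-1)L+dy}{2K}+\frac{\delta y}{2L},\qquad
y_3=\frac{2(y-1)L+dy}{2K}-\frac{\delta y}{2L} .
\end{equation}
Every solution of (\ref{problem}) satisfies (\ref{y1}) and (\ref{rational}). The solution is therefore unique, and it is now known in closed form.

TVY express $y_2$ and $y_3$ differently, and we recover their expressions too. Equation~(\ref{diff}) for the pair $\{3,4\}$ reads $v_4-v_3=(y_3-1)(t_1+t_2)$, that is,
\begin{equation}\label{y3}
y_3=1+\frac{(v_4-v_3)y_1y_2}{v_2y_1+v_1y_2} .
\end{equation}
It also shows that $U=y_2(t_1+t_2)$ and $V=t_2(y_3-1)$ have product $v_2(v_4-v_3)$. We have $U>V$ because $y_2>y_3$. From (\ref{line}) we obtain $t_1+t_2=\kappa y_3-v_4$ and $t_2=\kappa+v_4-\kappa y_2=\kappa y_3-r$. Thus
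$$U=\kappa y_2y_3-v_4y_2,\qquad V=r+v_4y_3-\kappa y_2y_3,\qquad U+V=r-\frac{v_4\delta}{r} .$$
The sum and the product determine the difference: $yL(U-V)=\sqrt{D_2}$, where
$$D_2=(L^2-\delta v_4y^2)^2-4v_2(v_4-v_3)L^2y^2 .$$
Hence $2yU=L-\delta v_4y^2/L+\sqrt{D_2}/L$. On the other hand, $yU=v_1y_2+v_2y$ by definition. Solving for $y_2$ and using $v_4y/L=1-v_1/L$, we find
\begin{equation}\label{y2}
y_2=\frac12+\frac{(v_3-v_2)y_1}{2(v_1+v_4y_1)}-\frac{(v_2+v_3-v_4)y_1}{2v_1}+\frac{\sqrt{D_2}}{2v_1(v_1+v_4y_1)} .
\end{equation}
This completes the proof of the following statement, which is Theorem~1 of TVY with one sentence added at the end.

\begin{theorem}\label{thm:main}
Let $n=4$ and $0<v_1<v_2<v_3<v_4<v_1+v_2+v_3$. Compute $y_1,y_2,y_3$ in turn from (\ref{y1}), (\ref{y2}) and (\ref{y3}). All three exceed $1$, and the unique solution of (\ref{problem}) is
\begin{equation}\label{p}
(p_1,p_2,p_3,p_4)=\frac{(y_1,y_2,y_3,1)}{y_1+y_2+y_3+1} .
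\end{equation}
The same $y_2$ and $y_3$ are given by the rational formulas (\ref{rational}).
\end{theorem}

\begin{example}{\rm
Let $(v_1,v_2,v_3,v_4)=(9,16,21,24)$, so that $\sigma=37$, $\delta=5$ and $d=15$. At $y=3/2$ we have $K=27$ and $L=45$, and (\ref{quartic}) holds. Then (\ref{rational}) gives $y_2=5/4+1/12$ and $y_3=5/4-1/12$, so ${\bf p}=(9,8,7,6)/30$. Formula~(\ref{y2}) gives the same $y_2$, with $D_2=1485^2$.
}\end{example}

\section{Two Factors with General Design Points}
\label{sec:two}

Let $X$ now be any $4\times3$ design matrix, and let $X_{(j)}$ be $X$ without its $j$th row. By the Cauchy--Binet formula, $|X'WX|=w_1w_2w_3w_4f({\bf p})$ with $v_j=|X_{(j)}|^2/w_j$. These coefficients may vanish or coincide.

Assume only the hypothesis of Lemma~\ref{lem:line}. If $v_1=v_4$, the lemma shows that the solution is uniform. Otherwise $y>1$ and $K,L>0$, which is all that the derivations of (\ref{quartic}) and (\ref{rational}) require. Since $c_0$ and $c_1$ are both positive (or $c_0=c_1=c_2=0$) and $c_4>0$, Descartes' rule of signs allows at most two positive roots. Since $q(1)=d^2[\delta^2-(v_1+v_4)^2]<0$, the number of roots greater than $1$, counted with multiplicity, is odd. We have proved the following.

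\begin{theorem}\label{thm:ties}
Let $n=4$, $0\le v_1\le v_2\le v_3\le v_4<v_1+v_2+v_3$ and $v_1<v_4$. Then $q$ has exactly one root $y=y_1>1$, and (\ref{rational}) and (\ref{p}) give the unique solution of (\ref{problem}).
\end{theorem}

\begin{example}{\rm
If $v_1=0$ in Theorem~\ref{thm:ties}, then $K=L=v_4y$ and
$$q(y)=v_4^2y^3\left[2v_4(\sigma-v_4)(y-1)+\delta^2-v_4^2\right].$$
So $y_1=1+(v_4^2-\delta^2)/[2v_4(\sigma-v_4)]$, which TVY obtain by a separate elimination in their case~(2d).
}\end{example}

\section{Case of $n$ Design Points and $n-1$ Parameters}
\label{sec:n}

An $n\times(n-1)$ design matrix leads to (\ref{problem}) in the same way. One example is the $2^k$ model with every effect except the interaction of order $k$. For $0<\mu\le1/v_n$, define
$$h_{\pm}(\mu)=\sum_{j=1}^{n-1}\sqrt{1-\mu v_j}\ \pm\ \sqrt{1-\mu v_n} .$$
TVY analyze these two functions separately. If the signed last term is taken as the variable, they become the two halves of one convex function. This gives their Theorems~2 and~3 at once.

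\begin{theorem}\label{thm:n}
Suppose $0\le v_1\le\cdots\le v_n<v_1+\cdots+v_{n-1}$. Take the upper sign below if $\sum_{j<n}\sqrt{1-v_j/v_n}\le n-2$, and the lower sign otherwise. Then $h_\pm(\mu)=n-2$ has exactly one root $\mu\in(0,1/v_n]$, and $\mu<1/v_n$ for the lower sign. The unique solution of (\ref{problem}) is
$$p_j=\frac{1+\sqrt{1-\mu v_j}}{2(n-1)}\quad(j<n),\qquad p_n=\frac{1\pm\sqrt{1-\mu v_n}}{2(n-1)} .$$
For each $i$, the maximum of $f$ equals
$$\frac{4(n-1)p_1\cdots p_n}{\mu}=p_1\cdots p_n\left[\frac{v_i}{p_i}+\frac{4(n-1)^2p_i}{\mu}\right].$$
\end{theorem}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:line}}

The hypothesis implies that each $v_i$ is less than the sum of the others, and that at least three of the $v_i$ are positive. In particular, the maximum of $f$ is positive.

Suppose $p_i=0$. On that face $f=v_i\prod_{j\ne i}p_j$, so the arithmetic--geometric mean inequality forces $p_j=1/(n-1)$ for all $j\ne i$. At this point, for $j\ne i$,
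$$\frac{\partial f}{\partial p_i}-\frac{\partial f}{\partial p_j}=\frac{\sum_{k\ne i}v_k-v_i}{(n-1)^{n-2}}>0 .$$
Moving a little mass from $j$ to $i$ then increases $f$, a contradiction.

So ${\bf p}$ is an interior point, and the derivatives
$$\frac{\partial f}{\partial p_i}=\frac{p_1\cdots p_n}{p_n^2}\cdot\frac{T-t_i}{y_i}$$
are equal and positive. This is (\ref{line}). It gives $\kappa v_i=t_i(T-t_i)$ and $t_j-t_i=\kappa(y_i-y_j)$. Hence
$$\kappa(v_j-v_i)=(t_j-t_i)(T-t_i-t_j)=\kappa(y_i-y_j)(T-t_i-t_j),$$
which is (\ref{diff}). Finally, $T-t_i-t_j>0$ because at least three of the $t_k$ are positive.
\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:root}}

At $y=-v_1/v_4$ we have $L=0$, so $q=\delta^2yK^2<0$. Also $q(0)=c_0>0$, $q(1)=d^2[\delta^2-(v_1+v_4)^2]<0$ and $c_4>0$. Therefore $q$ has roots $\rho_1<\rho_2<0<\rho_3<1<\rho_4$.

It remains to see that the classical formula (\ref{y1}) selects $\rho_4$. For $\{j,k,l\}=\{1,2,3\}$, put
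$$\theta_j=\rho_4\rho_j+\rho_k\rho_l,\qquad z_j=\tfrac12(\rho_4+\rho_j-\rho_k-\rho_l).$$
Then $z_j^2=a_3^2/4-a_2+\theta_j$ and $\rho_4=-a_3/4+(z_1+z_2+z_3)/2$. We use two identities of Ferrari and Euler, valid for every quartic (see Cox, 2012, Section~12.1):
\begin{gather*}
\prod_{j=1}^3(\theta-\theta_j)=\theta^3-a_2\theta^2+(a_1a_3-4a_0)\theta-(a_1^2+a_0a_3^2-4a_0a_2),\\
8z_1z_2z_3=-8a_1+4a_2a_3-a_3^3 .
\end{gather*}
By the first, the numbers $\gamma_j=3\theta_j-a_2$ are the roots of $\gamma^3-3E_1\gamma-F_1$. Since $z_1<z_2<z_3$ and $z_j+z_k=\rho_4-\rho_l>0$, we have $|z_1|<z_2<z_3$. Thus $\gamma_1<\gamma_2<\gamma_3$.

The cubic has three distinct real roots, so $F_1^2<4E_1^3$. We may write $F_1\pm\sqrt{F_1^2-4E_1^3}=2E_1^{3/2}e^{\pm i\phi}$ with $0<\phi<\pi$. Its roots are $2\sqrt{E_1}\cos((\phi+2\pi m)/3)$, $m=0,1,2$, and the largest has $m=0$. Hence $\gamma_3=G_1/2^{1/3}$, which gives $z_3=\sqrt{A_1}$. Finally, $z_1^2+z_2^2+z_3^2=3a_3^2/4-2a_2$, so
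$$(z_1+z_2)^2=\frac{3a_3^2}{4}-2a_2-A_1+\frac{2z_1z_2z_3}{\sqrt{A_1}}=C_1 .$$
As $z_1+z_2>0$, formula (\ref{y1}) follows.
\hfill$\#$

\subsection{Proof of Theorem~\ref{thm:n}}

Let ${\bf p}$ be any solution. Summing (\ref{line}) over $i$ gives $\kappa=(n-1)Tp_n$, so $t_i/T=1-(n-1)p_i$. Put $u_i=2(n-1)p_i-1$ and $\mu=4(n-1)p_n/T>0$. Then
$$1-u_i^2=4(n-1)p_it_i/T=\mu v_i,\qquad u_1+\cdots+u_n=n-2 .$$
In particular $\mu\le1/v_n$, $|u_n|<1$, and $u_i\le1$ for all $i$. For $j<n$ it follows that $u_j+u_n\ge0$, while $u_j\ge u_n$ by Lemma~\ref{lem:line}. Thus $u_j=\sqrt{1-\mu v_j}$, and $H(u_n)=n-2$, where
$$H(u)=u+\sum_{j<n}\sqrt{1-b_j+b_ju^2},\qquad b_j=v_j/v_n\in[0,1].$$

Each square root is the Euclidean norm of an affine function of $u$, so $H$ is convex. Also $H(-1)=n-2$ and $H'(-1)=1-\sum_{j<n}b_j<0$. Consequently $H<n-2$ on $(-1,u_n)$ and $H>n-2$ on $(u_n,1)$. So $u_n$ is the only root of $H=n-2$ in $(-1,1)$, and $u_n\ge0$ if and only if $H(0)\le n-2$. This is the stated rule for the sign. Since $h_\pm(m)=H(\pm\sqrt{1-mv_n})$ for $0<m\le1/v_n$, the number $\mu$ is the only root of the chosen equation, and it determines ${\bf p}$.

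The formulas for the maximum follow from $f=p_1\cdots p_nT/p_n$ and $v_i/p_i=4(n-1)[1-(n-1)p_i]/\mu$.
\hfill$\#$

\section*{References}

\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. {\it Annals of Mathematical Statistics}, {\bf 24}, 586--602.
\item Cox, D. A. (2012). {\it Galois Theory}, 2nd edition. Wiley.
\item Gaffke, N., Idais, O. and Schwabe, R. (2019). Locally optimal designs for gamma models. {\it Journal of Statistical Planning and Inference}, {\bf 203}, 199--214.
\item Gerber, L. (1975). The orthocentric simplex as an extreme simplex. {\it Pacific Journal of Mathematics}, {\bf 56}, 97--111.
\item Idais, O. (2019). Locally optimal designs for generalized linear models within the family of Kiefer $\Phi_k$-criteria. arXiv:1906.02158.
\item Lagrange, J.-L. (1773). Solutions analytiques de quelques probl\`emes sur les pyramides triangulaires. {\it Nouveaux M\'emoires de l'Acad\'emie de Berlin}.
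\item McCullagh, P. and Nelder, J. (1989). {\it Generalized Linear Models}, 2nd edition. Chapman and Hall.
\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\it Electronic Journal of Statistics}, {\bf 8}, 1322--1344. arXiv:1306.5289.
\item Yang, J., Mandal, A. and Majumdar, D. (2012). Optimal designs for two-level factorial experiments with binary response. {\it Statistica Sinica}, {\bf 22}, 885--907.
\end{list}

\end{document}
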